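# Exchange Heuristics for Size Constrained Clustering: Superpolynomial Smoothed Lower Bounds for Every Pivot Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local search for clustering with prescribed cluster sizes and norm $L_p$. A step reassigns at most $h$ points, preserves the sizes and lowers the cost. Here $p>1$ and $h\ge 2$ are arbitrary constants, and the number of clusters is part of the input. We prove the following:

(*i*) In the fixed dimension $40h+44$ there are $n$-point instances that, after a Gaussian perturbation of suitable inverse polynomial size, have with high probability a starting clustering from which every pivot rule needs $2^{n^c}$ steps, where $c=c(p,h)>0$. The start depends on the perturbation;

(*ii*) The same holds with clusters of equal size, in dimension at most $n$. For $p=2$ and polynomial dimension, it holds even when the data lie in the unit cube and the noise has standard deviation 1;

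(*iii*) In the worst case, exchanges of at most $h$ items need exponentially many steps on the linear assignment problem, under every pivot rule;

(*iv*) In contrast, a search by cyclic exchanges that are tested before the centroids are updated stops, with high probability, after polynomially many steps on perturbed data.

**Keywords:** clustering, size constraints, local search, smoothed analysis

**Mathematics Subject Classification (2000):** 68Q25, 68T10

## 1. Introduction

Dividing a set of points into groups of mutually close elements is a basic task of data analysis. In *distance clustering* each group is represented by a centroid, and a partition is evaluated by the distances of the points from their centroids. The problem is NP-hard, so it is usually attacked by local improvement. The best known procedure, the $k$-Means Algorithm, may need exponentially many iterations even in the plane [16]. Its speed in practice is explained by *smoothed analysis* [14]: if $n$ points of $[0,1]^d$ are perturbed by Gaussian noise of standard deviation $\sigma$, the expected number of iterations from the worst start is polynomial in $n$, $d$ and $1/\sigma$ [1].

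In many applications the cardinalities of the clusters are given in advance. Bertoni, Goldwurm, Lin and Saccà [3] studied this problem for the cost $\sum\|x-C\|_p^p$. They derived a separation property of the optimal solutions by swapping two points, and they proved NP-hardness both for two clusters and in dimension 1. They closed by asking for heuristics that could play, under size constraints, the role of $k$-Means or $k$-Medoids.

Under size constraints a single point cannot be moved, and the most direct candidates are *exchange heuristics*. These swap two points, or permute a few points among the clusters, as long as the cost decreases. Swaps are classical in clustering [2] and are used for balanced sum-of-squares clustering [6], while longer cyclic exchanges are common in other partitioning problems [15]. One may hope that smoothed analysis justifies them as it justifies $k$-Means.

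In this paper we show that it does not. Fix $p>1$ and $h\ge2$, and consider any search that reassigns at most $h$ points per step and does not stop while an improving swap exists. We construct instances in dimension $40h+44$, with a growing number of clusters, that tolerate Gaussian noise of inverse polynomial size. With high probability the perturbed instance has a clustering from which *every* such search makes $2^{n^c}$ steps, where $c>0$ is a small constant depending on $p$ and $h$. In higher dimension all clusters can have the same size and, for $p=2$, we can also take $\sigma=1$. The start is chosen after the perturbation, which is the convention under which the upper bounds of [1, 12] hold.

The proof has two ingredients. The first is a binary counter inside the *linear* assignment problem, whose weights span an exponential range. Inverse polynomial noise would destroy such weights. The second ingredient restores them: each cluster is filled with a subset of a pool of spare points, chosen so as to cancel the noise up to an exponentially small error.

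The closest earlier work is by Michel and Scott [13], to whom the idea of cancelling noise through random subset sums [11] is due. They obtained a smoothed lower bound $2^{\Omega(\sqrt n)}$ for 3-FLIP in Max-Cut, for specially chosen improving moves, and asked whether a suitable pivot rule avoids it. Our bound concerns a geometric problem, holds for all pivot rules, and applies already to moves of two points. For graph bisection, swaps have quasi-polynomial smoothed complexity [5].

Manthey and van Rhijn [12] studied the Hartigan–Wong method, which moves single points and has no size constraints. They proved an exponential worst-case bound for one pivot rule and the smoothed upper bound $k^{12kd}\,\mathrm{poly}(n,k,d,1/\sigma)$. Our theorem does not address that method. Without noise, exponential bounds for all pivot rules are known for many problems, including some that are solvable in polynomial time [8]. Transforming one perfect matching into another by swaps is PSPACE-complete [4], but that result involves no weights. We know of no earlier smoothed lower bound for exchange heuristics in size constrained clustering.

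Section 2 contains the definitions and Section 3 the counter. In Section 4 we embed the counter in a clustering instance, in Section 5 we cancel the noise, and in Section 6 we prove the main theorem. Section 7 treats exchanges with frozen centroids.

## 2. Definitions and preliminaries

Throughout, a real $p>1$ and an integer $h\ge2$ are fixed, and all constants may depend on them. We set
$$\ell=h+1,\qquad \alpha=\min(1,p-1),\qquad \beta=\frac1{p-1},\qquad \psi(s)=p\,\mathrm{sgn}(s)|s|^{p-1}.$$
Thus $\psi$ is the derivative of $|s|^p$. It is increasing, and it is Hölder continuous with exponent $\alpha$ on bounded intervals.

The *centroid* $C_A$ of a cluster $A\subset\mathbb R^d$ is the unique minimizer of $\sum_{y\in A}\|y-\mu\|_p^p$ over $\mu$, and the *cost* $W(A)$ is the minimum value. Both can be computed separately in each coordinate. Points are labelled, so several of them may have the same location.

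**Definition 1. (Size Constrained Clustering)**
An instance consists of $n$ points and positive integers $m_1,\dots,m_k$ with sum $n$. A *clustering* is a partition $\mathcal A=(A_1,\dots,A_k)$ of the points with $|A_i|=m_i$. Its cost is $W(\mathcal A)=\sum_i W(A_i)$.

**Definition 2. (Exchanges and searches)**
An *$h$-exchange* turns a clustering into another one by reassigning at most $h$ points. A *swap* is a 2-exchange. An *$h$-search* is a sequence of $h$-exchanges, each strictly lowering the cost, that ends in a clustering with no improving swap.

This covers every pivot rule and every neighbourhood that lies between swaps and $h$-exchanges.

**Definition 3. (Perturbation)**
The *$\sigma$-perturbation* of an instance adds an independent $N(0,\sigma^2)$ variable to each coordinate of each point. An instance is *$T$-slow* if it has a clustering from which every $h$-search makes at least $T$ steps.

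**Lemma 1.** In dimension 1 the following hold.

1. If every point of $A$ moves by at most $\eta$, then so does $C_A$.
2. $W(A)$ is a $C^1$ function of the points, and $\partial W(A)/\partial y=\psi(y-C_A)$.
3. Let $1\le s<m$. A cluster with $s$ points at $a$ and $m-s$ points at $0$ has centroid $\kappa_s a$ and cost $g_s|a|^p$, where
$$\kappa_s=\Big(1+\big(\tfrac{m-s}{s}\big)^{\beta}\Big)^{-1},\qquad g_s=s\Big(1+\big(\tfrac{s}{m-s}\big)^{\beta}\Big)^{-1/\beta}.$$
Moreover $2^{1-p}\le g_1\le1$, and $\frac{g_{s-1}}{s-1}-\frac{g_s}{s}\ge m^{-O(1)}$ for $2\le s<m$.

**Proof:**
The centroid is the zero of $\mu\mapsto\sum_y\psi(y-\mu)$. It is therefore monotone in each point and commutes with translations, which gives 1.

If one point moves from $y$ to $y'$ and the centroid moves from $C$ to $C'$, the change of cost lies between $|y'-C'|^p-|y-C'|^p$ and $|y'-C|^p-|y-C|^p$. Together with 1, this gives 2.

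The formulas in 3 follow by solving $s(1-\kappa)^{p-1}=(m-s)\kappa^{p-1}$. The numbers $(s/(m-s))^\beta$ lie in $[m^{-\beta},m^\beta]$, and consecutive ones have ratio at least $(1+1/m)^\beta$. The last inequality then follows from the mean value theorem. □

By point 2, inside a cube of side $D$ in $\mathbb R^d$, moving every coordinate by at most $\eta$ changes the cost of a cluster or of a clustering by at most
$$p\,n\,d\,D^{p-1}\eta. \tag{1}$$

## 3. A binary counter for the assignment problem

An *assignment instance* has $K$ items, $K$ boxes and a set of *allowed* pairs (item, box) with integer weights $w$. A *matching* $\pi$ puts one item in each box, using allowed pairs only, and $w(\pi)$ is its total weight. Exchanges and swaps are defined as for clusterings.

Fix $N\ge1$. Let $G_0$ be the graph formed by the triangles $\{o_r,u_r,v_r\}$, $1\le r\le N$, and the edges $o_ro_{r+1}$. Let $P_0$ be the path $0,1,\dots,N+1$. In the Cartesian product of $G_0$ and $P_0$ we orient the following edges, which we call *arcs*:

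| routine | arcs |
|---|---|
| set $r$ | $(o_r,r)\to(u_r,r)\to(u_r,r-1)\to(v_r,r-1)\to(o_r,r-1)$ |
| clear $r$ | $(o_r,r)\to(v_r,r)\to(v_r,r+1)\to(u_r,r+1)\to(o_r,r+1)$ |
| carry $r$, for $r<N$ | $(o_r,r+1)\to(o_{r+1},r+1)$ |
| return $r$, for $r>1$ | $(o_r,r-1)\to(o_r,r-2)\to(o_{r-1},r-2)$ |
| restart | $(o_1,0)\to(o_1,1)$ |

No edge is used twice. Every listed node has an outgoing arc, except the *terminal* node $(o_N,N+1)$.

Subdivide each edge of $G_0$ and $P_0$ into $\ell$ edges, obtaining $G$ and $P$. The vertices of $P$ are the multiples of $1/\ell$ in $[0,N+1]$. Each arc becomes a sequence of $\ell$ *moves*, and the pairs $(a,t)$ lying on arcs are called *positions*. Each triangle becomes a cycle of length $3\ell$. We denote by $u_r'$ and $v_r'$ the neighbours of $o_r$ on this cycle, in the directions of $u_r$ and $v_r$ respectively.

The assignment instance is defined as follows.

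- Every vertex of $G$ is a box. Every edge of $G$ has an item, allowed in its two endpoints. The only exception is that the edges $o_ru_r'$ and $o_rv_r'$ share one item $e_r$, allowed in $o_r$, $u_r'$ and $v_r'$.
- Every vertex $t$ of $P$ is an item $z_t$. Every edge of $P$ is a box, in which its two endpoints are allowed.
- The item $z_t$ is also allowed in the box $a$ of $G$ whenever $(a,t)$ is a position.

The graph $G$ has one box more than it has items, while $P$ has one item more than it has boxes. Hence there are equally many items and boxes, say $K=O(N)$. In every matching exactly one item $z_t$ lies in a box $a$ of $G$, and we call $(a,t)$ the position of the matching.

**Lemma 2.** Suppose that the items of $G$ fill all vertices of $G$ except $a$.

1. If the item of an edge $aa'$ is not one of the $e_r$, then it lies in $a'$.
2. If $a\ne o_r$ belongs to the $r$-th cycle, then $e_r$ lies in $o_r$. Otherwise $e_r$ lies in $u'_r$ or in $v'_r$.

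Likewise, if the items of $P$ other than $z_t$ fill the edges of $P$, then each edge holds its endpoint farther from $t$.

**Proof:**
Identify each $e_r$ with one of its two edges that is incident to the box holding it. The items are then the edges of a spanning tree of $G$. In a tree there is only one bijection that sends the edges to incident vertices other than $a$: by induction on the leaves, each edge goes to its endpoint farther from $a$. All the statements follow. □

We think of bit $r$ as being 1 when $e_r$ lies in $v'_r$. A move $(a,t)\to(a,t')$ is performed by swapping $z_t$ with $z_{t'}$. A move $(a,t)\to(a',t)$ is performed by swapping $z_t$ with the item of the edge $aa'$, provided that this item lies in $a'$.

By Lemma 2, every move out of the current position can be performed, unless it leaves $o_r$ and enters the $r$-th cycle. Such moves occur only at $(o_r,r)$, where exactly one of the two outgoing moves can be performed. Hence *every matching whose position is not terminal can perform a move*.

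We now choose the weights. Set
$$E_r=\ell(6\cdot2^r-7),\qquad \tau(o_r,r)=\ell(6\cdot2^r-2r-10),\qquad \tau(o_r,r-1)=-\ell(2r-1).$$
Extend $\tau$ to all positions so that it increases by 1 along every move, with two exceptions for each $r$. It changes by $1-E_r$ along the last move of "set $r$", and by $1+E_r$ along the first move of "clear $r$". This is consistent, because
$$\tau(o_r,r)+4\ell-E_r=\tau(o_r,r-1),\qquad \tau(o_r,r)+5\ell+E_r=\tau(o_{r+1},r+1),$$
$$\tau(o_r,r-1)+2\ell=\tau(o_{r-1},r-2),\qquad \tau(o_1,0)+\ell=\tau(o_1,1)=0.$$

We put $w(z_t,a)=-\tau(a,t)$ and $w(e_r,v_r')=-E_r$, and we give weight 0 to all other allowed pairs. The first exceptional move brings $e_r$ into $v_r'$ and the second takes it out. No other move changes the content of $v_r'$ in this way. Therefore *every move lowers the weight by exactly 1*.

**Lemma 3.** If two matchings differ by an $h$-exchange, their weights differ by at most $h$.

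**Proof:**
Let $(a,t)$ and $(a',t')$ be the positions of the two matchings. Restricted to the items of $G$, their symmetric difference consists of an alternating path from $a$ to $a'$, possibly empty, and of alternating cycles. Such a cycle would contain $3\ell-1>h$ items, so there is none.

Shift the items of the alternating path one at a time. By Lemma 2, the vacant box follows a path $\Pi$ of $G$ from $a$ to $a'$, with one edge for each shifted item. At least $\mathrm{dist}_P(t,t')$ items of $P$ are reassigned as well, so
$$|\Pi|+\mathrm{dist}_P(t,t')\le h<\ell.$$

After the subdivision, disjoint edges of the product are at distance at least $\ell$. Hence the two positions lie on one arc, or on two arcs with a common end. Consider the route that joins them along these arcs. Its projection on $P$ is the path from $t$ to $t'$. Its projection on $G$ is a path of length at most $2\ell$, which must be $\Pi$ because $G$ has no cycle shorter than $3\ell$.

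Following this route therefore transforms the first matching into the second by at most $h$ moves or reversed moves. Each of them changes the weight by 1 in absolute value. □

**Theorem 4. (Counter)**
The instance has weights of absolute value at most $U=12\ell\,2^N$ and a matching $\pi_0$ of weight 0. Moreover:

1. Every matching of weight greater than $-4\ell\,2^N$ has a swap that lowers its weight by 1.
2. Every sequence of $h$-exchanges from $\pi_0$ to a matching with no improving swap has at least $2^N$ steps.
3. Items and boxes can be numbered from 1 to $K$ so that $|i-j|\le b:=20\ell$ for every allowed pair $(j,i)$.

**Proof:**
Let $\pi_0$ have position $(o_1,1)$, with every $e_r$ in $u_r'$. The largest value of $|\tau|$ is
$$\tau(o_N,N+1)=\ell(12\cdot2^N-2N-13),$$
which lies between $4\ell\,2^N$ and $U$. Thus a matching in the terminal position has weight at most $-4\ell\,2^N$, and any other matching can perform a move. This proves 1, and 2 follows by Lemma 3.

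For 3, give level $r$ to the vertices of the $r$-th cycle, to the inner vertices of the subdivided edge $o_ro_{r+1}$, and to the edges of $P$ inside $[r,r+1]$. Each level has at most $5\ell$ boxes. The boxes allowed for an item of $G$ belong to two consecutive levels, and those allowed for $z_t$ have levels in $[t-1,t+2]$. Now number the boxes in order of level, and give each item the number of its box in $\pi_0$. □

In the following we extend $w$ to all pairs with $|i-j|\le b$, giving weight $\Omega=3KU$ to those that are not allowed. An assignment that uses such a pair has weight at least $2KU$, so it is heavier than every matching by at least 1.

## 4. Embedding results

From now on, "polynomial" means bounded by a polynomial in $N$. We set
$$q=2b+1,\quad L=b+1,\quad M=\lceil q\log_2(2^{p+2}K\Omega)\rceil,\quad R=2N(64M)^q,\quad Q=R(2M+1).$$
Here $q$ and $L$ are constants, $M=O(N)$, and $R$ and $Q$ are polynomial.

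We start with $q+1$ *basic coordinates*. These are one *address* coordinate and $q$ *type* coordinates, whose unit vectors $f_j$ are indexed modulo $q$. For $|t|\le b$, let $\nu_t\in[0,L/2]$ be the solution of
$$(L-\nu_t)^p-\nu_t^p=L^p-|t|^p .$$
For every integer $j$ and for $1\le i\le K$, define
$$x_j=(j,\;Lf_j),\qquad \mu_i=\Big(i,\;\sum_{|t|\le b}\nu_tf_{i+t}\Big),\qquad x_i^*=(i+L,\;0).$$

Let $\Lambda=L^p+\sum_t\nu_t^p$. If $t\equiv j-i \pmod q$ and $|t|\le b$, then $\|x_j-\mu_i\|_p^p=\Lambda+|j-i|^p-|t|^p$. Hence
$$\|x_j-\mu_i\|_p^p=\Lambda=\|x_i^*-\mu_i\|_p^p\ \text{ if }|j-i|\le b,\qquad \|x_j-\mu_i\|_p^p\ge\Lambda+1\ \text{ otherwise}. \tag{2}$$
Also $\|\mu_i-\mu_{i'}\|_p\ge1$ for $i\ne i'$.

The instance contains the *active points* $x_1,\dots,x_K$, which represent the items. The remaining $x_j$ and the $x_i^*$ are only auxiliary. For every $i$ the instance also contains $Q$ *groups* of $\ell$ points each, located at $\mu_i$ in the basic coordinates. There are $K$ *main clusters* of size $m$, which represent the boxes, and $K(Q-M-1)$ *parking clusters*.

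We complete the construction in two ways. In both, the points $x_j$, $x_i^*$ and $\mu_i$ are 0 in all additional coordinates.

**Layout I (fixed dimension).** There are two additional coordinates, so $d=q+3=40h+44$. In these, the $s$-th group of $i$ is located at
$$\big(s/Q,\ (\Lambda-(s/Q)^p)^{1/p}\big).$$
For each $i$ we add $m_0$ *anchors* at $\mu_i$. The main clusters have size $m=m_0+\ell(M+1)+1$, and the parking clusters have size $\ell$.

**Layout II (equal sizes).** All clusters have size $m=\ell(M+1)+1$, and there are no anchors. For each $i$ we add $Q-M-1$ *fillers*, that is, sets of $m-\ell$ points located at $\mu_i$ in the basic coordinates. Every group and every filler has a private coordinate, in which its points have value $\rho$ and all other points have value 0. Such 0/1 coordinates come from the Minimum Bisection reduction in [3].

**Definition 4.** A *base* for $i$ consists of its anchors, if any, and of $M+1$ of its groups. A clustering is *standard* if:

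- the $i$-th main cluster is $B_i\cup\{x_j\}$, where $B_i$ is a base for $i$ and $|j-i|\le b$;
- each remaining group of $i$ forms a parking cluster, alone in Layout I and together with a filler of $i$ in Layout II.

A *rearrangement* of a standard clustering is a standard clustering that differs from it only in the active points.

**Proposition 5. (Stability)**
Let $\delta=(2Q)^{-p}$. One can choose polynomial $m_0$ and $\rho$ so that the following holds in both layouts. If $\mathcal A$ is standard and $\mathcal A'$ is obtained from it by an $h$-exchange, then either $\mathcal A'$ is a rearrangement of $\mathcal A$ or $W(\mathcal A')\ge W(\mathcal A)+\delta$.

**Proof:**
*Layout I.* Let $S=\sum_{i\le K}\sum_{y\in A_i}\|y-\mu_i\|_p^p$, where the sum runs over the main clusters. The parking clusters of $\mathcal A$ have cost 0, so
$$W(\mathcal A)\le S(\mathcal A)=K(m-m_0)\Lambda .$$

Call a point of the $i$-th main cluster *misplaced* if it is an anchor or a group point of some $i'\neq i$, or if it is an active point $x_j$ with $|j-i|>b$. Every point of a main cluster other than an anchor contributes at least $\Lambda$ to $S$, and there are at least $K(m-m_0)$ such points. A misplaced point contributes at least 1 more. Therefore $S(\mathcal A')\ge S(\mathcal A)$, and $S(\mathcal A')\ge S(\mathcal A)+1$ if some point is misplaced.

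The $i$-th main cluster of $\mathcal A'$ has at least $m_0-h$ points at $\mu_i$ and at most $r=\ell(M+1)+1+h$ other points. Let $D=O(N)$ be the side of a cube containing the instance. In each coordinate, the distance $s$ between the centroid and $\mu_i$ satisfies $(m_0-h)s^{p-1}\le rD^{p-1}$. Hence the main clusters of $\mathcal A'$ cost at least
$$S(\mathcal A')-Krd\,pD^{p}\Big(\frac{r}{m_0-h}\Big)^{\beta}.$$
This is at least $S(\mathcal A')-\delta$ for a suitable polynomial $m_0$.

If a parking cluster has changed, it retains a point of its group, because $\ell>h$. It also contains a point at distance at least $1/Q$ from that one, so it costs at least $2\delta$. If a point is misplaced, $S$ has grown by at least $1\ge2\delta$. In both cases $W(\mathcal A')\ge W(\mathcal A)+\delta$. If neither happens, $\mathcal A'$ is a rearrangement.

*Layout II.* The private coordinate of a group or filler $T$ contributes $\rho^p\sum_A g_{|A\cap T|}$, where $g_0=0$. By Lemma 1, this is smallest when $T$ lies in a single cluster, and it is larger by at least $\rho^pm^{-O(1)}$ otherwise. Choose a polynomial $\rho$ that makes this gap at least $K\Lambda+1$.

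Since $|T|>h$, an exchange that moves a point of $T$ splits $T$. The basic coordinates contribute only $Kg_1\Lambda\le K\Lambda$ to $W(\mathcal A)$, so such an exchange raises the cost by at least 1.

Otherwise only active points move, and they are permuted among the main clusters. If $\mathcal A'$ is not a rearrangement, then by (2) the cost rises by at least $g_1\ge\delta$. □

In both layouts the number $n\ge N$ of points, the dimension and the coordinates are polynomial.

## 5. Cancellation of the noise

So far all rearrangements have the same cost. We now show that suitable bases make their costs reproduce the weights $w$, even in the presence of noise.

We first need a nonlinear version of the random subset sum theorem. Its proof uses the second moment method, as in [9]. In this section $\|\cdot\|$ denotes the maximum norm and the induced matrix norm.

**Lemma 6.** Let $\xi>0$ and $\varepsilon=\xi2^{-M/q}$. Let $\omega_0$ be uniform in $[-16M\xi,16M\xi]^q$, and let $\omega_{j,0},\omega_{j,1}$ ($1\le j\le M$) be uniform in $[-\xi,\xi]^q$, all independent. For each $s\in\{0,1\}^M$, let $F_s$ be a $C^1$ function of $(\omega_0,\omega_{1,s_1},\dots,\omega_{M,s_M})$ with values in $\mathbb R^q$. Suppose that:

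1. $\|F_s(0,\dots,0)\|\le\xi$;
2. on the whole domain, the Jacobian of $F_s$ with respect to each of its $M+1$ arguments differs from the identity by at most $1/2$ in norm.

Then, for every $y$ with $\|y\|\le\xi$, with probability at least $\frac12(64M)^{-q}$ some $s$ satisfies $\|F_s-y\|\le\varepsilon$.

**Proof:**
Call $s$ a *hit* if $\|F_s-y\|\le\varepsilon$. Fix $s$ and all variables except $\omega_0$. At $\omega_0=0$ we have
$$\|F_s-y\|\le2\xi+\tfrac32M\xi\le4M\xi.$$
Hence $\omega_0\mapsto\omega_0-F_s+y$ is a contraction, with factor $1/2$, of the cube of radius $8M\xi$ into itself. At its fixed point $F_s=y$, and every $\omega_0$ within $\varepsilon/2$ of that point gives a hit. So $s$ is a hit with probability at least
$$P_0=\big(\varepsilon/(32M\xi)\big)^q.$$

Now let $s'\ne s$. Some argument $\omega_{j,s'_j}$ of $F_{s'}$ is not an argument of $F_s$. Fix all the other variables. By hypothesis 2, the values of this argument that make $s'$ a hit form a set of diameter at most $4\varepsilon$. So, given that $s$ is a hit, $s'$ is a hit with probability at most
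$$P_1=(2\varepsilon/\xi)^q.$$

Let $Y$ be the number of hits. Then $\mathbb E[Y^2]\le\mathbb E[Y](1+2^MP_1)$, and $2^MP_1=2^q\ge1$. Therefore
$$\Pr(Y>0)\ge\frac{\mathbb E[Y]^2}{\mathbb E[Y^2]}\ge\frac{2^MP_0}{2\cdot2^MP_1}=\frac12(64M)^{-q}.\qquad\square$$

Divide the $Q$ groups of each $i$ into $R$ *batches* of $2M+1$ groups. In every batch, independently, translate the groups in the type coordinates by random *offsets* $\omega_0,\omega_{j,0},\omega_{j,1}$, distributed as in Lemma 6. The offsets belong to the construction of the instance and will be fixed in Section 6. A batch and a string $s\in\{0,1\}^M$ determine a base, formed by the anchors and by the groups with offsets $\omega_0,\omega_{1,s_1},\dots,\omega_{M,s_M}$.

It is convenient to allow a slightly more general kind of noise.

**Definition 5.** An *$\eta$-disturbance* moves every coordinate of every point by at most $\eta$. It also adds to the cost of every cluster $A$ a term $\theta(A)$, with $|\theta(A)|\le\eta$, that depends only on the labels of the points in $A$. We write $\widetilde W$ for the cost after the offsets and the disturbance.

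Auxiliary points are not moved, and $\theta=0$ on sets that contain one of them.

**Proposition 7. (Tuning)**
There are inverse polynomial numbers $\xi,\eta>0$ and a number $\gamma>0$ such that, for every fixed $\eta$-disturbance, the following hold in both layouts.

1. For all offsets and all clusterings $\mathcal A$, the cost $\widetilde W(\mathcal A)$ differs from the cost in Section 4 by less than $\delta/2$.
2. With probability at least $1-Ke^{-N}$ over the offsets, there are bases $B_1,\dots,B_K$ and reals $a_1,\dots,a_K$ such that
$$\big|\widetilde W(B_i\cup\{x_j\})-a_i-\gamma\,w(j,i)\big|\le\frac{\gamma}{4K}\qquad\text{for } 1\le i,j\le K,\ |i-j|\le b.$$

**Proof:**
Fix $i$, and index the type coordinates by $t\in[-b,b]$, where $t$ stands for $f_{i+t}$. For a base $B$, define $\Psi(B)\in\mathbb R^q$ by
$$\Psi_t(B)=\widetilde W(B\cup\{x_{i+t}\})-\widetilde W(B\cup\{x_i^*\}).$$

*The undisturbed situation.* Suppose first that there are no offsets and no disturbance. In the basic coordinates all $m-1$ points of $B$ lie at $\mu_i$. By Lemma 1 and (2), these coordinates contribute $g_1\Lambda$ to both terms of $\Psi_t(B)$. The additional coordinates also contribute equally to both terms. Hence $\Psi(B)=0$.

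By Lemma 1, the derivative of the cost of $B\cup\{x\}$ with respect to the type coordinate $t'$ of a point of $B$ is $-\kappa_1^{p-1}\psi(x[t']-\nu_{t'})$. The points $x_{i+t}$ and $x_i^*$ agree in every type coordinate except $t$. So the Jacobian of $\Psi$ with respect to the offset of any group of $B$ is the diagonal matrix $J$ with entries
$$J_t=-\ell\,\kappa_1^{p-1}\big(\psi(L-\nu_t)+\psi(\nu_t)\big).$$
Setting $\lambda=\ell\,\kappa_1^{p-1}\psi(L/2)$, we have $\lambda\le|J_t|\le2^p\lambda$. Since $\kappa_1^{p-1}\ge2^{1-p}/m$, the number $1/\lambda$ is polynomial.

*Choice of $\xi$ and $\eta$.* Now introduce the offsets and a disturbance with $\eta\le\xi$. Every coordinate of every point moves by at most $17M\xi$, and by Lemma 1 so does every centroid. Each entry of the Jacobian is a sum of $2\ell$ values of $\pm\psi$, so it changes by $O((M\xi)^\alpha)$.

Choose an inverse polynomial $\xi$ so small that this change is at most $\lambda/(2q)$. Using (1), choose it also so small that statement 1 holds. Then, again using (1), choose an inverse polynomial $\eta\le\xi$ such that $\|\Psi(B)\|\le\lambda\xi$ when all offsets are zero. In every batch, the functions $F_s=J^{-1}\Psi$ now satisfy the hypotheses of Lemma 6.

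*Hitting the weights.* Let $\gamma=\lambda\xi/\Omega$ and
$$y=\gamma J^{-1}\big(w(i+t,i)\big)_{|t|\le b},$$
where $w(j,i)=0$ for auxiliary $x_j$. Then $\|y\|\le\xi$. The $R$ batches are independent, so with probability at least $1-e^{-N}$ one of them contains a hit.

Let $B_i$ be the corresponding base. By the choice of $M$,
$$|\Psi_t(B_i)-\gamma\,w(i+t,i)|\le2^p\lambda\,\xi\,2^{-M/q}=\gamma\,2^p\Omega\,2^{-M/q}\le\frac{\gamma}{4K}.$$
Take $a_i=\widetilde W(B_i\cup\{x_i^*\})$. A union bound over $i$ completes the proof. □

## 6. Smoothed lower bound for exchange heuristics

**Proposition 8.** Whenever the bases of Proposition 7 exist, the instance with cost $\widetilde W$ is $2^N$-slow.

**Proof:**
Fix these bases and a corresponding choice of parking clusters. For an assignment $\pi$ that uses only pairs with $|i-j|\le b$, let $\mathcal A_\pi$ be the resulting standard clustering. By Proposition 7 there is a constant $a$, independent of $\pi$, such that
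$$|\widetilde W(\mathcal A_\pi)-a-\gamma\,w(\pi)|\le\gamma/4. \tag{3}$$

Start from $\mathcal A_{\pi_0}$. Suppose that the current clustering is $\mathcal A_\pi$, where $\pi$ is a matching. By Proposition 5 and statement 1 of Proposition 7, every improving $h$-exchange leads to a rearrangement $\mathcal A_{\pi'}$. The weights are integers, so (3) gives $w(\pi')\le w(\pi)$. Hence $\pi'$ uses only allowed pairs and is again a matching.

Moreover, by (3), every swap that lowers $w$ also lowers $\widetilde W$. Thus every $h$-search from $\mathcal A_{\pi_0}$ yields a sequence of $h$-exchanges from $\pi_0$ to a matching with no improving swap. By Theorem 4 it has at least $2^N$ steps. □

We can now prove the main result.

**Theorem 9. (Smoothed Lower Bound)**
For every real $p>1$ and every integer $h\ge2$ there are constants $c,c'>0$ with the following property. In each of the cases below, for infinitely many $n$ and for every $\sigma$ in the stated range, there is an instance with $n$ points in $[0,1]^d$ whose $\sigma$-perturbation is $2^{n^c}$-slow with probability at least $1-2^{-n^c}$.

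1. $d=40h+44$, the clusters have two distinct sizes, and $0<\sigma\le n^{-c'}$.
2. $d\le n$, all clusters have the same size, and $0<\sigma\le n^{-c'}$.
3. $p=2$, $d\le n^{c'}$, all clusters have the same size, and $0<\sigma\le1$.

**Proof:**
Let $N$ be large. Translate and scale the construction so that it lies in the unit cube for all offsets. This does not affect the searches, and Propositions 7 and 8 remain valid for some inverse polynomial $\eta$.

*Cases 1 and 2.* Use Layout I and Layout II respectively. In Layout II the dimension is $q+1+K(2Q-M-1)$, which is at most $n=K(Q-M)m$.

Choose $c'$ so that $n^{-c'}\le\eta/N$. Then the Gaussian noise is an $\eta$-disturbance, with $\theta=0$, except with probability at most $2nd\,e^{-N^2/2}\le2^{-N}$. The noise is independent of the offsets. By Propositions 7 and 8, the perturbed instance is therefore $2^N$-slow with probability at least $1-2^{-N}-Ke^{-N}$, taken over both the offsets and the noise.

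By averaging, some fixed choice of the offsets achieves this probability over the noise alone. Since $n$ is polynomial in $N$, we can choose $c$ with $n^c\le N/2$, and the claim follows.

*Case 3.* Take Layout II, of dimension $d_0$, and repeat every coordinate $H$ times. The points remain in the unit cube. An orthogonal transformation sends the repeated copy of a point $x$ to $(\sqrt H\,x,0)$. It preserves both the cost for $p=2$ and the distribution of the noise.

Divide all costs by $H$. The first $d_0$ coordinates then give the original instance, with noise of standard deviation $\sigma/\sqrt H$. The other $F=d_0(H-1)$ coordinates contain pure noise, say a vector $Z_y$ for each point $y$. They add to the cost of a cluster $A$ the amount
$$\frac1{mH}\sum_{\{y,y'\}\subseteq A}\|Z_y-Z_{y'}\|_2^2=\frac{(m-1)\sigma^2F}{H}+\theta(A),$$
where this equation defines $\theta$. The first term on the right is the same for all clusters and can be ignored. The function $\theta$ does not depend on the offsets.

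Each $\|Z_y-Z_{y'}\|_2^2$ is $2\sigma^2$ times a $\chi^2$ variable with $F$ degrees of freedom. By [10, Lemma 1], such a variable deviates from $F$ by more than $2\sqrt{Fs}+2s$ with probability at most $2e^{-s}$. Take $s=2N\le F$ and apply a union bound over all pairs of points. Except with probability $2^{-N}$, we get
$$|\theta(A)|\le4m\sqrt{2Nd_0/H}\qquad\text{for all clusters }A.$$

For a sufficiently large polynomial $H$, this bound is at most $\eta$ and $\sigma/\sqrt H\le\eta/N$. So the noise acts as an $\eta$-disturbance except with probability $2\cdot2^{-N}$, and we conclude as before. □

In particular, for no $p>1$, no $h\ge2$ and no pivot rule is the expected length of an $h$-search, from the worst start, bounded by a polynomial in $n$, $d$ and $1/\sigma$.

## 7. Exchanges with frozen centroids

The lower bound depends on the fact that an exchange is evaluated *after* the centroids have been recomputed. If it is evaluated before, the behaviour is different.

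**Definition 6.** Let $A_1,\dots,A_s$ be distinct clusters, with $s\ge2$ and indices taken modulo $s$, and let $y_i\in A_i$. Moving each $y_i$ to $A_{i+1}$ is a *frozen exchange* if
$$\sum_i\|y_i-C_{A_{i+1}}\|_p^p\le\sum_i\|y_i-C_{A_i}\|_p^p .$$

The absence of frozen exchanges with $s=2$ is the inequality from which the separation property is derived in [3]. The next statement is a quantitative form of the argument given there. It is analogous to the analysis of a one-point variant of $k$-Means by Har-Peled and Sadri [7].

**Proposition 10.** Suppose that the points lie in $[0,1]^d$ and that any two of them differ by at least $\Delta$ in some coordinate. Then every sequence of frozen exchanges, with the centroids recomputed after each one, has length at most $d\,(n/\Delta)^{O(1)}$.

**Proof:**
The reassignment does not raise the cost measured at the old centroids. It remains to bound the gain obtained by recomputing them.

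Take a cluster that loses $y$ and receives $y'$, and a coordinate in which $|y-y'|\ge\Delta$. In this coordinate, let $C$ be the old centroid, and let $\Phi(\mu)$ be the cost of the new cluster around $\mu$. Then
$$|\Phi'(C)|=|\psi(y-C)-\psi(y'-C)|\ge\Gamma:=c_1\Delta^{\max(1,p-1)}$$
for a constant $c_1>0$.

For some constant $c_2$ we also have $|\Phi'(\mu)-\Phi'(\mu')|\le c_2n|\mu-\mu'|^\alpha$ on $[0,1]$. Hence $|\Phi'|\ge\Gamma/2$ on an interval of length $(\Gamma/(2c_2n))^{1/\alpha}$ between the old and the new centroid. So each step lowers the cost by at least $(\Delta/n)^{O(1)}$, and the initial cost is at most $nd$. □

Consider the $\sigma$-perturbation of any instance in $[0,1]^d$, with $\sigma\le1$. With probability at least $1-1/n$, the points lie in a cube of side $O(\sqrt{\log nd})$ and their first coordinates are pairwise at least $\sigma/n^3$ apart. In that event, every sequence of frozen exchanges has length polynomial in $n$, $d$ and $1/\sigma$.

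## 8. Conclusions

We have shown that exchange heuristics for size constrained clustering do not share the polynomial smoothed complexity of $k$-Means. This holds for every norm $L_p$ with $p>1$, every constant bound on the number of reassigned points and every pivot rule, already in a fixed dimension. Cyclic exchanges tested with frozen centroids are not affected.

The result has limits. The starting clustering depends on the noise, and we only prove that it exists. The steps of the long searches gain exponentially little, so a search that ignores tiny gains would stop early. The exponent $c$ is small, and we have not tried to optimize it.

We leave open whether a superpolynomial bound holds for every pivot rule from a start that is independent of the noise. It is also open whether equal sizes and fixed dimension can be obtained together, and what happens in the plane and on the line.
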